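\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ls}{\mathbb{L}}
\newcommand{\Ns}{\mathcal{N}}
\newcommand{\Pp}{\Psi_{\rm par}}
\newcommand{\Lk}{L_{\rm kal}}
\newcommand{\Jk}{J_{\rm kal}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Limits of KLD-based BIA detection]{Kullback--Leibler observer design against bias injection attacks: exact steady-state value and one-step inapproximability}
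\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper concerns the choice of an observer gain that maximizes the Kullback--Leibler divergence (KLD) of the least detectable constant sensor bias of prescribed impact, in a detectable linear Gaussian system with nonsingular residual covariance. Dong and Teixeira obtained bi-convex lower bounds for the steady-state and one-step versions of this problem. We determine the steady-state supremum exactly, for any set of attacked sensors and any nonzero positive semidefinite impact form, with integrators allowed. It is zero, infinite, or an explicit generalized eigenvalue, and explicit gains approach it. If the output matrix has full row rank and the plant has no unit eigenvalue, the supremum is infinite and no optimal gain exists. For such plants, given a stabilizing Kalman filter, our gains reach at least the fraction $0.8145-O(1/k)$ of the optimum at detection time $k$. For observable single-output plants we also find an optimal steady-state gain under any bound on the spectral radius. In contrast, for general plants of order $n_x$ and every fixed $t$, the one-step problem is NP-hard to approximate within the factor $2^{n_x^t}$.
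\end{abstract}

\maketitle

\section{Introduction}
Networked control systems act on measurements that an adversary may be able to alter. In a bias injection attack (BIA), the adversary adds constant offsets to some sensors and coordinates them so that the damage is large while the monitoring residual changes little~\cite{Teixeira}. The defender can respond by tuning the observer that generates the residual. This paper asks how much such tuning can achieve, and whether a nearly optimal gain can be computed efficiently.

\subsection{Related work}
The Kullback--Leibler divergence (KLD) between attacked and nominal data is a standard measure of stealthiness~\cite{Bai}. Tosun et al.\ used it as an objective for observer design~\cite{TosunEJC,TosunTIFS}, and studied how integrators hide biases in steady state~\cite{TosunTIFS}. The closest work is that of Dong and Teixeira~\cite{DT}, who allow partially secured sensors and semidefinite impact weights. They prove that the Kalman gain is optimal at attack onset. For the one-step and steady-state objectives, their main results~\cite[Theorems~3.4 and~3.7]{DT} are bi-convex programs whose values bound the optimum from below. These are handled by local methods or by further restriction to linear matrix inequalities, with no guarantee on the distance to the optimum. We are not aware of earlier work that determines either optimal value or its computational complexity.

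Our steady-state analysis uses several classical ideas: static parity relations~\cite{CW}, the description of residuals as filtered versions of one reference residual~\cite{Ding}, left eigenvector assignment~\cite{PC}, and exponentially weighted averaging~\cite{Roberts}. Our one-step analysis is related to the NP-hardness of static output feedback stabilization, recently proved in~\cite{Lofberg,Ahmadi,BS}. In particular, L\"ofberg~\cite{Lofberg} shows that it is hard to find a stable member of an affine family of polynomials. Those results do not apply directly here, because the observer gain is unstructured and stabilizing gains are easy to find.

\subsection{Main contributions}
We work with the model and objective of~\cite{DT} and obtain the following results.
\begin{itemize}
\item {\bf Exact steady-state value:} We give a closed formula for the steady-state supremum and construct gains that approach it (Theorem~\ref{thm:ss}). Only detectability and a nonsingular residual covariance are needed, apart from excluding trivial data.
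\item {\bf Finite detection time:} Suppose that the output matrix has full row rank, no admissible bias is hidden by an integrator, and a stabilizing Kalman gain exists. Then explicit gains achieve at least the fraction $0.8145-O(1/k)$ of the optimum at time $k$ (Theorem~\ref{thm:time}). They depend neither on the attacked sensors nor on the impact weight.
\item {\bf Prescribed decay rate:} Under the same assumptions, the best steady-state value with spectral radius at most $\beta$ has exact order $1/(1-\beta)$ as $\beta\to1$ (Theorem~\ref{thm:time}). For observable single-output plants, placing all poles at $\beta$ is globally optimal (Proposition~\ref{prop:siso}).
\item {\bf One-step inapproximability:} Unless $\mathrm P=\mathrm{NP}$, no polynomial-time method guarantees the fraction $2^{-n_x^t}$ of the one-step optimum on all plants of order $n_x$, for any fixed $t$ (Theorem~\ref{thm:hard}).
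\end{itemize}
Thus the lower bound of~\cite[Theorem~3.7]{DT} is replaced by an equality, and its exclusion of unit eigenvalues is removed. For~\cite[Theorem~3.4]{DT}, a comparable efficient solution is impossible unless $\mathrm P=\mathrm{NP}$.

Section~\ref{sec:model} states the problem and Section~\ref{sec:main} contains the results. Section~\ref{sec:alg} summarizes the design procedure, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:con} concludes. The longer proofs are in Appendix~\ref{sec:proofs}.

\medskip\noindent{\bf Notation.}
We write $\rho(M)$ for the spectral radius, $M^\dagger$ for the Moore--Penrose inverse, and $n_+(M)$ for the number of positive eigenvalues of a symmetric matrix. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. For a polynomial, it is the norm of the coefficient vector. The generalized eigenvalues of $(M,S)$ with $S\succ0$ are the eigenvalues of $S^{-1}M$, counted with multiplicity. Constants in $O(\cdot)$ may depend on the problem data, but not on the time $k$ or the pole location $\beta$.

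\section{Model Description and Problem Statement}\label{sec:model}
\subsection{System model}
The plant and the observer are
\begin{align*}
x(k+1)&=Ax(k)+Bu(k)+B_\omega\omega(k), & y(k)&=Cx(k)+D_\omega\omega(k)+y_a(k),\\
\hat x(k+1)&=A\hat x(k)+Bu(k)+Lr(k), & r(k)&=y(k)-C\hat x(k),
\end{align*}
where $x(k)\in\R^{n_x}$, $y(k)\in\R^{n_y}$, $C\ne0$, and the $\omega(k)$ are independent standard Gaussian vectors. Let $\Ls=\{L:\rho(A-LC)<1\}$. For $L\in\Ls$, the stationary attack-free residual has covariance $\Sigma(L)=C\Sigma_{\tilde x}C^\top+D_\omega D_\omega^\top$, where
\[
\Sigma_{\tilde x}=(A-LC)\Sigma_{\tilde x}(A-LC)^\top+(B_\omega-LD_\omega)(B_\omega-LD_\omega)^\top .
\]
The following part of the assumptions of~\cite{DT} is in force throughout.
\begin{assumption}\label{as}
The pair $(A,C)$ is detectable, and $\Sigma(L)\succ0$ for all $L\in\Ls$.
\end{assumption}

\subsection{BIA characterization}
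The attack starts at time $0$, when the estimation error is stationary, and equals $y_a(k)=D_a\bar a$ for $k\ge0$. The matrix $D_a\in\R^{n_y\times n_a}$ consists of the columns of the identity that correspond to unsecured sensors. The impact of $\bar a$ is $\bar a^\top\Gamma\bar a$, where $\Gamma=D_a^\top WD_a\neq0$ and $W\succeq0$.

The attack shifts the mean of $r(k)$ to $\Phi(k,L)D_a\bar a$, where
\[
\Phi(k,L)=I-C\sum_{j=0}^{k-1}(A-LC)^jL,\qquad \Phi(\infty,L)=I-C(I-A+LC)^{-1}L .
\]
The KLD between the attacked and nominal laws of $r(k)$ is therefore $\bar a^\top\Psi(k,L)\bar a$, with
\[
\Psi(k,L)=\tfrac12D_a^\top\Phi(k,L)^\top\Sigma(L)^{-1}\Phi(k,L)D_a .
\]
The worst-case detectability is the finite number
\[
J_k(L)=\inf\{\bar a^\top\Psi(k,L)\bar a:\ \bar a^\top\Gamma\bar a\ge1\}.
\]
By homogeneity, $J_k(L)\ge\lambda$ holds if and only if $\Psi(k,L)\succeq\lambda\Gamma$.

\subsection{Problem statement}
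\begin{problem}[Observer design against worst-case BIAs~\cite{DT}]
For $k\in\{0,1,\dots\}\cup\{\infty\}$, determine $J_k^*=\sup_{L\in\Ls}J_k(L)$ and find gains that attain or approach this value.
\end{problem}
In~\cite{DT} the problem is posed for $k=0,1,\infty$ as a maximum. We use a supremum because a maximizer need not exist.

\section{Main results}\label{sec:main}
We start with two lemmas. The first identifies what no gain can change, and the second shows how to exploit the remaining freedom. We will repeatedly use the fact that, for $\Sigma\succ0$ and $G$ of full row rank,
\begin{equation}\label{eq:dp}
\Sigma^{-1}-G^\top(G\Sigma G^\top)^{-1}G\quad\text{is positive semidefinite of rank }\dim\ker G .
\end{equation}
Indeed, multiplication by $\Sigma^{1/2}$ on both sides gives the orthogonal projector onto $\ker(G\Sigma^{1/2})$. In particular, the KLD of $Gr(k)$ never exceeds that of $r(k)$.

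Let $p=\rank C$, and let $\Pi$ have full row rank and kernel $\range C$. Define
\[
\Pp=\tfrac12D_a^\top\Pi^\top(\Pi D_\omega D_\omega^\top\Pi^\top)^{-1}\Pi D_a,\qquad
\Ns=\{\bar a:\ D_a\bar a\in C\ker(I-A)\},
\]
with $\Pp=0$ if $p=n_y$. The inverse exists because $\Pi D_\omega D_\omega^\top\Pi^\top=\Pi\Sigma(L)\Pi^\top$. The matrix $\Pp$ gives the KLD of the static parity signal $\Pi y$. The subspace $\Ns$ consists of the biases that imitate an equilibrium of the plant, and $\Pp\Ns=\{0\}$.

\begin{lemma}[Gain-independent structure]\label{lem:struct}
For every $L\in\Ls$:
\begin{enumerate}
\item $\Psi(\infty,L)-\Pp$ is positive semidefinite and has rank at most $p$;
\item $\ker\Psi(\infty,L)=\ker(\Phi(\infty,L)D_a)=\Ns$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $\Pi C=0$, we have $\Pi\Phi(\infty,L)=\Pi$. The first claim follows from~\eqref{eq:dp} with $G=\Pi$.

If $\Phi(\infty,L)v=0$, then $x=(I-A+LC)^{-1}Lv$ satisfies $v=Cx$ and $(I-A)x=L(v-Cx)=0$. Conversely, $Ax=x$ gives $(I-A+LC)x=LCx$, and so $\Phi(\infty,L)Cx=0$. Hence $\ker\Phi(\infty,L)=C\ker(I-A)$, which proves the second claim.
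\end{proof}

Fix a reference gain $L_0\in\Ls$ with estimate $\hat x_0$ and residual $r_0$, and put $A_0=A-L_0C$. For any $L\in\Ls$, the difference $\xi=\hat x-\hat x_0$ obeys $\xi(k+1)=(A-LC)\xi(k)+(L-L_0)r_0(k)$, and $r=r_0-C\xi$. Thus, with or without an attack,
\begin{equation}\label{eq:T}
r=T_L(z)r_0,\qquad T_L(z)=I-C(zI-A+LC)^{-1}(L-L_0).
\end{equation}
The next lemma shows that the observer can form a long average of $p$ combinations of $r_0$ without any additional state.

\begin{lemma}[Assignment of averaging modes]\label{lem:slow}
Let $V\in\R^{p\times n_y}$ satisfy $\rank(VC)=p$. Put $M_\beta=VC(\beta I-A_0)^{-1}$, and let the columns of $Q$ be an orthonormal basis of $\ker M_1$. Then there is a matrix $K$ such that $Q^\top A_0Q-KCQ$ is Schur. Define
\begin{equation}\label{eq:gain}
L_\beta=L_0-M_\beta^\dagger V+(I-M_\beta^\dagger M_\beta)QK,
\end{equation}
where the last term is absent if $p=n_x$. There is $\beta_0\in(0,1)$ such that, for all $\beta\in[\beta_0,1)$, we have $\rho(A-L_\beta C)=\beta$ and
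\begin{equation}\label{eq:avg}
G_\beta T_{L_\beta}(z)=\frac{V}{z-\beta}+\sum_{j\ge0}R_{\beta,j}z^{-j},\qquad \sum_{j\ge0}\|R_{\beta,j}\|=O(1),
\end{equation}
for some $G_\beta\in\R^{p\times n_y}$ of rank $p$.
\end{lemma}
\begin{proof}
See Appendix~\ref{sec:proofs}.
\end{proof}

\subsection{Exact value of steady-state detectability}
To allow a singular $\Gamma$, we use a Schur complement as in~\cite[Section~2.2]{DT}. Let the columns of $U_r$ and $U_n$ be orthonormal bases of $\range\Gamma$ and $\ker\Gamma$. Write $\Psi^{ij}=U_i^\top\Pp U_j$ for $i,j\in\{r,n\}$, and set
\begin{equation}\label{eq:pencil}
\begin{gathered}
\hat\Psi=\Psi^{rr}-\Psi^{rn}(\Psi^{nn})^\dagger\Psi^{nr},\qquad \hat\Gamma=U_r^\top\Gamma U_r,\\
m=n_a-\dim\Ns-p-\rank\Psi^{nn}.
\end{gathered}
\end{equation}
None of these quantities involves an observer gain.

\begin{theorem}[Exact steady-state value]\label{thm:ss}
Under Assumption~\ref{as}, the following statements hold.
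\begin{enumerate}
\item If $\Gamma\Ns\ne\{0\}$, then $J_\infty(L)=0$ for every $L\in\Ls$.
\item If $\Gamma\Ns=\{0\}$ and $m\le0$, then $J_\infty^*=+\infty$ and no optimal gain exists.
\item If $\Gamma\Ns=\{0\}$ and $m\ge1$, then $J_\infty^*$ is the $m$-th largest generalized eigenvalue of $(\hat\Psi,\hat\Gamma)$, and it is positive.
\end{enumerate}
In cases (2) and (3), for any $L_0\in\Ls$ and $0<\lambda<J^*_\infty$, there is a matrix $V$ for which the gains~\eqref{eq:gain} satisfy $J_\infty(L_\beta)\ge\lambda$ for all $\beta<1$ sufficiently close to $1$.
\end{theorem}

For example, suppose that $A$ has no unit eigenvalue. If $n_a\le\rank C$, then $J_\infty^*=+\infty$. If $n_a>\rank C$ and $\Gamma\succ0$, then $J_\infty^*$ is the $(p+1)$-th smallest generalized eigenvalue of $(\Pp,\Gamma)$. Case (1) is the known integrator vulnerability~\cite{TosunTIFS}.

\begin{proof}
Case (1) follows from Lemma~\ref{lem:struct}(2). Assume now that $\Gamma\Ns=\{0\}$, and let $d=n_a-\dim\Ns$. We prove that
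\begin{equation}\label{eq:inertia}
J_\infty^*=\sup\{\lambda>0:\ n_+(\Pp-\lambda\Gamma)\ge d-p\}.
\end{equation}

\emph{Upper bound.} Let $L\in\Ls$ and $0<\lambda<J_\infty(L)$. By Lemma~\ref{lem:struct}, the subspace $\Ns^\perp\cap\ker(\Psi(\infty,L)-\Pp)$ has dimension at least $d-p$, and each nonzero $\bar a$ in it satisfies
\[
\bar a^\top(\Pp-\lambda\Gamma)\bar a\ \ge\ \Big(1-\frac{\lambda}{J_\infty(L)}\Big)\bar a^\top\Psi(\infty,L)\bar a\ >\ 0 .
\]
Hence $n_+(\Pp-\lambda\Gamma)\ge d-p$.

\emph{Lower bound.} Let $\lambda>0$ satisfy $n_+(\Pp-\lambda\Gamma)\ge d-p$. The matrix $\Pp-\lambda\Gamma$ vanishes on $\Ns$, so it has at most $p$ nonpositive eigenvalues on $\Ns^\perp$. Take corresponding orthonormal eigenvectors as rows, and append zero rows to obtain $N\in\R^{p\times n_a}$. Put $\Phi_0=\Phi(\infty,L_0)D_a$. Since $N$ vanishes on $\Ns=\ker\Phi_0$, the matrix
\begin{equation}\label{eq:V}
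V=(1+\|\Pp-\lambda\Gamma\|)^{1/2}N\Phi_0^\dagger
\end{equation}
satisfies $V\Phi_0=(1+\|\Pp-\lambda\Gamma\|)^{1/2}N$. Therefore
\begin{equation}\label{eq:pd}
\Pp-\lambda\Gamma+\Phi_0^\top V^\top V\Phi_0\succ0\quad\text{on }\Ns^\perp .
\end{equation}
This condition is open in $V$, and the matrices with $\rank(VC)=p$ are dense. After a small perturbation of $V$ we may assume both properties, so Lemma~\ref{lem:slow} applies.

Consider the signal $G_\beta r$ for the gain $L_\beta$. By~\eqref{eq:avg}, its steady-state mean is $\big((1-\beta)^{-1}V+O(1)\big)\Phi_0\bar a$. The impulse response in~\eqref{eq:avg} has energy $O(1/(1-\beta))$, and the attack-free $r_0$ has a bounded spectral density. Thus the covariance of $G_\beta r$ is at most $c(1-\beta)^{-1}I$ for some constant $c>0$. From~\eqref{eq:dp} and $\|v+v'\|^2\ge\frac12\|v\|^2-\|v'\|^2$, we get
\[
\Psi(\infty,L_\beta)\succeq\frac{\Phi_0^\top V^\top V\Phi_0}{4c(1-\beta)}-O(1-\beta)I .
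\]
We also have $\Psi(\infty,L_\beta)\succeq\Pp$. For $\beta$ near $1$, combine these two inequalities with weights $\tau=4c(1-\beta)\in(0,1)$ and $1-\tau$. This gives
\[
\Psi(\infty,L_\beta)-\lambda\Gamma\succeq\Pp-\lambda\Gamma+\Phi_0^\top V^\top V\Phi_0-O(1-\beta)I .
\]
By~\eqref{eq:pd}, the left side is positive definite on $\Ns^\perp$ for $\beta$ near $1$. It also annihilates $\Ns$. Hence $J_\infty(L_\beta)\ge\lambda$.

\emph{Evaluation.} Since $\Pp\succeq0$, we have $\range\Psi^{nr}\subseteq\range\Psi^{nn}$. Block elimination then shows that $\Pp-\lambda\Gamma$ is congruent to $\diag(\hat\Psi-\lambda\hat\Gamma,\Psi^{nn})$. The condition in~\eqref{eq:inertia} therefore reads $n_+(\hat\Psi-\lambda\hat\Gamma)\ge m$. Moreover, $\rank\Pp=\rank(\Pi D_a)\ge n_a-p$, so $\rank\hat\Psi\ge m$. The set in~\eqref{eq:inertia} is thus a nonempty interval. It is $(0,\infty)$ if $m\le0$, and otherwise it runs from $0$ to the $m$-th largest generalized eigenvalue.
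\end{proof}

\begin{remark}[Consequence for the bi-convex design]\label{rem:bmi}
As observed in~\cite[Remark~3.9]{DT}, the program of~\cite[Theorem~3.7]{DT} comes arbitrarily close to $J_\infty(L)$ for each fixed $L\in\Ls$. Under the assumptions of that theorem, the program is therefore unbounded whenever $n_a\le\rank C$. Any gain returned by a numerical method can then be improved by an arbitrarily large factor, at the price of a slower observer.
\end{remark}

\subsection{Extension to finite detection times and prescribed decay rates}
We now quantify that price. By a stabilizing Kalman gain we mean a gain $\Lk\in\Ls$ whose attack-free residual is white. One exists, for instance, if $D_\omega D_\omega^\top\succ0$, $B_\omega D_\omega^\top=0$ and $(A,B_\omega)$ is stabilizable. Write $\Jk=J_\infty(\Lk)$, and let
\[
\kappa_*=\max_{x>0}\frac{2(1-e^{-x})^2}{x}=0.8145\ldots,
\]
with maximizer $x_*=1.2564\ldots$. This constant is familiar as the efficiency of a first-order filter relative to the matched filter for a rectangular pulse~\cite{Skolnik}.

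\begin{theorem}[Detectability versus time and decay rate]\label{thm:time}
Suppose that $C$ has full row rank, $\Ns=\{0\}$, and a stabilizing Kalman gain exists. Let $L_\beta$ be given by~\eqref{eq:gain} with $L_0=\Lk$ and $V=I$. Then $\Jk>0$, and the following statements hold.
\begin{enumerate}
\item Uniformly in $k\in\{0,1,\dots\}\cup\{\infty\}$ and in $\beta<1$ close to $1$,
\[
J_k(L_\beta)=\frac{1+\beta}{1-\beta}(1-\beta^k)^2\Jk+O(1).
\]
\item With $\beta_k=e^{-x_*/k}$, as $k\to\infty$,
\[
\kappa_*k\Jk-O(1)\le J_k(L_{\beta_k})\le J_k^*\le k\Jk+O(1).
\]
There is a plant with $J_k^*=\kappa_*k\Jk+O(1)$. Hence no design can improve the coefficient $\kappa_*$ in the first inequality for all plants.
\item For every $\beta\in[0,1)$, each gain with $\rho(A-LC)\le\beta$ satisfies
\[
J_\infty(L)\le\Big(1+n_x\frac{1+\beta}{1-\beta}\Big)\Jk .
\]
Under this constraint, $L_\beta$ is thus optimal within a factor $n_x+O(1-\beta)$ as $\beta\to1$.
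\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{sec:proofs}.
\end{proof}

For a single output, the constrained problem has an exact solution at every decay rate.

\begin{proposition}[Optimal single-output gain]\label{prop:siso}
Let $n_y=1$, let $(A,C)$ be observable, and let $\beta\in[0,1)$. The gain that places all eigenvalues of $A-LC$ at $\beta$ maximizes $J_\infty(L)$ subject to $\rho(A-LC)\le\beta$.
\end{proposition}
\begin{proof}
Use this gain as $L_0$ in~\eqref{eq:T}. Let $L$ be feasible, and write $\chi_L(z)=\det(zI-A+LC)=\prod_j(z-\lambda_j)$. The determinant lemma gives $T_L=\chi_{L_0}/\chi_L$. Since $\chi_L$ is real, the arithmetic--geometric mean inequality yields
\begin{align*}
\Big|\frac{\chi_L(e^{\mathrm i\theta})}{\chi_L(1)}\Big|^2
&=\prod_j\frac{|e^{\mathrm i\theta}-\lambda_j|\,|e^{-\mathrm i\theta}-\lambda_j|}{|1-\lambda_j|^2}
\le\prod_j\Big(1+\frac{2(1-\cos\theta)\operatorname{Re}\lambda_j}{|1-\lambda_j|^2}\Big)\\
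&\le\Big(1+\frac{2(1-\cos\theta)\beta}{(1-\beta)^2}\Big)^{n_x}
=\Big|\frac{\chi_{L_0}(e^{\mathrm i\theta})}{\chi_{L_0}(1)}\Big|^2 .
\end{align*}
Thus $|T_L(e^{\mathrm i\theta})|\ge|T_L(1)|$ for all $\theta$, and so $\Sigma(L)\ge T_L(1)^2\Sigma(L_0)$. As $\Phi(\infty,L)=T_L(1)\Phi(\infty,L_0)$, it follows that $\Psi(\infty,L)\le\Psi(\infty,L_0)$.
\end{proof}

\subsection{Inapproximability of one-step detectability}
Although $\Phi(1,L)=I-CL$ is affine in $L$, the one-step problem is much harder than the steady-state problem.

\begin{theorem}[Hardness of one-step design]\label{thm:hard}
Fix an integer $t\ge1$. Given rational problem data, it is NP-hard to distinguish
\[
J_1^*\ge1\qquad\text{from}\qquad J_1^*\le4^{-n_x^t}.
\]
This holds even if $(A,C)$ is detectable, $(A,B_\omega)$ is stabilizable, $D_\omega$ is diagonal and invertible, $D_a=I$, and $W\succ0$. Consequently, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm returns, for all such data, a rational $L\in\Ls$ with $J_1(L)\ge2^{-n_x^t}J_1^*$.
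\end{theorem}
\begin{proof}
See Appendix~\ref{sec:proofs}.
\end{proof}

The reduction uses the objective to impose structure on the gain. Any gain with non-negligible $J_1(L)$ must nearly satisfy prescribed linear equations, and these confine the characteristic polynomial to a neighborhood of a hard affine family.

\begin{remark}[Scope of the hardness result]
The constructed plants have correlated process and measurement noise, which the model of~\cite{DT} permits. Their entries have polynomial bit length but widely different magnitudes. The theorem therefore does not exclude guarantees for well-conditioned plants. It also concerns detectors that use one residual sample. By~\eqref{eq:sum} below, the pair of Kalman residuals at times $0$ and $1$ has at least the one-step KLD of any observer.
\end{remark}

\section{Algorithm design and residual evaluation}\label{sec:alg}
The proof of Theorem~\ref{thm:ss} gives the following steady-state design procedure.
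\begin{enumerate}
\item Compute $\Ns$ and~\eqref{eq:pencil}, and read off $J_\infty^*$. If it is nonzero, choose a target $0<\lambda<J_\infty^*$.
\item Choose $L_0\in\Ls$ and compute $V$ from~\eqref{eq:V}. If needed, perturb $V$ so that $\rank(VC)=p$ while~\eqref{eq:pd} remains true.
\item Compute $K$ by a standard observer design for the pair $(Q^\top A_0Q,CQ)$.
\item Try $\beta=1-2^{-j}>\rho(A_0)$ for increasing $j$, until $L_\beta\in\Ls$ and $\Psi(\infty,L_\beta)\succeq\lambda\Gamma$.
\end{enumerate}
The last step terminates by Theorem~\ref{thm:ss}. Each trial needs one Lyapunov equation and eigenvalue tests.

The residual can be evaluated as in~\cite{DT}, through $r(k)^\top\Sigma(L)^{-1}r(k)$. Without an attack, this statistic is chi-square with $n_y$ degrees of freedom for every gain. Under an attack of impact at least one, it is noncentral chi-square with noncentrality at least $2J_k(L)$. In case (2) of Theorem~\ref{thm:ss}, the worst-case steady-state miss probability can thus be made arbitrarily small at any fixed positive per-sample false alarm rate.

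\section{Examples}\label{sec:ex}
\subsection{Thermal system}
In the six-room model of~\cite[Section~5]{DT}, the matrix $A$ is nonnegative with row sums $0.9$, so $\Ns=\{0\}$. The five sensors average neighboring rooms along the path $1,5,6,3,4,2$, so $C$ has full row rank. Hence $J_\infty^*=+\infty$ for every choice of attacked sensors and weight with $\Gamma\ne0$. Theorem~\ref{thm:time} also applies, and gives $J_\infty(L_\beta)/\Jk=2/(1-\beta)+O(1)$.

\subsection{Redundant sensors}
Let $n_x=1$, $C=[1\ \ 1]^\top$, $D_\omega D_\omega^\top=I$, $D_a=I$ and $W=\diag(w_1,w_2)\succ0$. Then $\bar a^\top\Pp\bar a=(\bar a_1-\bar a_2)^2/4$. For $A\ne1$, Theorem~\ref{thm:ss} gives
\[
J_\infty^*=\frac14\Big(\frac1{w_1}+\frac1{w_2}\Big),
\]
whatever the process noise. For $A=1$ the value is zero. If either sensor is secured, the value is infinite for every $A$, including $A=1$.

\section{Conclusions}\label{sec:con}
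The steady-state KLD design problem has a closed-form value, which is approached by observers that average a reference residual. For plants with independent outputs, no hidden biases and a stabilizing Kalman filter, these observers are within a constant factor of optimal at large detection times. The general one-step problem admits no comparable polynomial-time guarantee unless $\mathrm P=\mathrm{NP}$. We have not determined the exact multi-output optimum under a decay constraint, or the complexity of one-step design for well-conditioned plants.

\appendix
\section{Technical Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:slow}]
For $\rho(A_0)<\beta\le1$, the matrix $M_\beta$ has rank $p$. For any $K$, the matrices $E_\beta=L_\beta-L_0$ and $F_\beta=A_0-E_\beta C$ are continuous in $\beta$ and satisfy
\begin{equation}\label{eq:left}
M_\beta E_\beta=-V,\qquad M_\beta F_\beta=M_\beta A_0+VC=\beta M_\beta .
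\end{equation}
In particular, $\ker M_1$ is invariant under $F_1$. Since $Q^\top M_1^\dagger=0$, we obtain $F_1Q=Q(Q^\top A_0Q-KCQ)$.

Suppose that $Q^\top A_0Qv=\zeta v$ and $CQv=0$ for a nonzero complex vector $v$. Then $A_0Qv=F_1Qv=\zeta Qv$, so $|\zeta|<1$. The pair $(Q^\top A_0Q,CQ)$ is therefore detectable, and the required $K$ exists.

With this $K$, the matrix $F_1$ has $p$ eigenvalues equal to $1$, and its other $n_x-p$ eigenvalues lie in a disc $|z|<\theta<1$. By continuity there is $\beta_0\in(\max\{\theta,\rho(A_0)\},1)$ such that $F_\beta$ has $n_x-p$ eigenvalues in this disc for all $\beta\in[\beta_0,1]$. By~\eqref{eq:left}, the remaining eigenvalue is $\beta$, and it is semisimple of multiplicity $p$. Thus $\rho(F_\beta)=\beta$.

The spectral projector of this eigenvalue has the form $P_\beta=Y_\beta M_\beta$, where $F_\beta Y_\beta=\beta Y_\beta$ and $M_\beta Y_\beta=I$. The formula
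\[
F_\beta^j(I-P_\beta)=\frac1{2\pi\mathrm i}\oint_{|z|=\theta}z^j(zI-F_\beta)^{-1}\,\mathrm dz,\qquad j\ge0,
\]
shows that $P_\beta$ and $Y_\beta=P_\beta M_\beta^\dagger$ are continuous on $[\beta_0,1]$. It also gives $\|F_\beta^j(I-P_\beta)\|\le c\theta^j$, with $c$ independent of $\beta$ and $j$.

If $CY_\beta v=0$, then $A_0Y_\beta v=\beta Y_\beta v$. As $\beta>\rho(A_0)$, this forces $v=0$. Hence $G_\beta=(CY_\beta)^\dagger$ is a left inverse of $CY_\beta$, and it is continuous and bounded on $[\beta_0,1]$. Finally, \eqref{eq:T} and~\eqref{eq:left} give
\[
T_{L_\beta}(z)=\frac{CY_\beta V}{z-\beta}+I-\sum_{j\ge1}CF_\beta^{j-1}(I-P_\beta)E_\beta z^{-j}.
\]
Multiplying by $G_\beta$ proves~\eqref{eq:avg}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
Put $S=\Sigma(\Lk)$ and $\Psi_{\rm kal}=\Psi(\infty,\Lk)$. Lemma~\ref{lem:struct} gives $\Psi_{\rm kal}\succ0$, so $\Jk>0$. Also, every symmetric $O(1)$ matrix lies between $-c\Psi_{\rm kal}$ and $c\Psi_{\rm kal}$ for some constant $c$. It is therefore enough to prove the corresponding estimates for the matrices $\Psi$.

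\emph{Part (1).} Here $G_\beta$ is invertible, so $G_\beta r$ and $r$ have the same KLD. Since $r_0$ is white, \eqref{eq:avg} shows that $G_\beta r$ has covariance $S/(1-\beta^2)+O(1)$. The cross terms are bounded because $\sum_j\|R_{\beta,j}\|=O(1)$. The inverse covariance is then $(1-\beta^2)(S^{-1}+O(1-\beta))$.

Since $\Phi(j,\Lk)$ converges geometrically, the mean of $G_\beta r(k)$ is
\[
\big(g\,\Phi(\infty,\Lk)+O(1)\big)D_a\bar a,\qquad g=\frac{1-\beta^k}{1-\beta},
\]
uniformly in $k$. Using $(1-\beta)g\le1$, we obtain $\Psi(k,L_\beta)=(1-\beta^2)g^2\Psi_{\rm kal}+O(1)$.

\emph{Part (2).} The lower bound follows from part (1), because $(1+\beta_k)/(1-\beta_k)=2k/x_*+O(1)$. For any $L\in\Ls$, \eqref{eq:T} expresses $r(k)$ as a function of the independent vectors $r_0(j)$, $j\le k$. The attack changes their laws only for $0\le j\le k$. Additivity of the KLD and the data processing inequality give
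\begin{equation}\label{eq:sum}
\Psi(k,L)\preceq\sum_{j=0}^k\Psi(j,\Lk).
\end{equation}
This step uses only that $r_0$ is white. The right side equals $k\Psi_{\rm kal}+O(1)$, which proves the upper bound.

For sharpness, take the scalar data $A=B_\omega=0$ and $C=D_\omega=D_a=W=1$, so that $\Lk=0$. For $f=-L\in(-1,1)$, we have $\Sigma(L)=1/(1-f^2)$ and $\Phi(k,L)=(1-f^{k+1})/(1-f)$. Hence
\[
\frac{J_k(L)}{\Jk}=\frac{1+f}{1-f}(1-f^{k+1})^2 .
\]
This ratio is at most $4$ for $f\le0$. For $f=e^{-x/(k+1)}$, the inequality $\coth y\le1+1/y$ bounds it by $1+\kappa_*(k+1)$.

\emph{Part (3).} Let $\lambda_1,\dots,\lambda_{n_x}$ be the eigenvalues of $A-LC$, and set $\lambda_0=0$. In the variable $w=1/z$, each entry of $T_L$ is a polynomial of degree at most $n_x$ divided by $\prod_j(1-\lambda_jw)$. In the Hardy space $H^2$, these functions form a subspace with the Malmquist--Takenaka orthonormal basis (see, e.g.,~\cite{NG})
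\[
\frac{\sqrt{1-|\lambda_j|^2}}{1-\lambda_jw}\prod_{0\le i<j}\frac{w-\bar\lambda_i}{1-\lambda_iw},\qquad j=0,\dots,n_x .
\]
By the Cauchy--Schwarz inequality, every $f$ in this subspace satisfies
\[
|f(1)|^2\le\|f\|_{H^2}^2\sum_{j=0}^{n_x}\frac{1-|\lambda_j|^2}{|1-\lambda_j|^2}\le b\|f\|_{H^2}^2,\qquad b=1+n_x\frac{1+\beta}{1-\beta}.
\]
Apply this to the entries of $v^\top T_LS^{1/2}$ for arbitrary $v$, and sum. We get $T_L(1)ST_L(1)^\top\preceq b\,\Sigma(L)$, or equivalently $T_L(1)^\top\Sigma(L)^{-1}T_L(1)\preceq bS^{-1}$. Since $\Phi(\infty,L)=T_L(1)\Phi(\infty,\Lk)$, this gives $\Psi(\infty,L)\preceq b\Psi_{\rm kal}$.
\end{proof}

For Theorem~\ref{thm:hard} we use the NP-complete problem \textsc{Partition}~\cite{GJ}: given positive integers $c_1,\dots,c_N$, decide whether $\sum_ic_ix_i=0$ for some $x\in\{-1,1\}^N$. For $u\in\R^n$, write
\[
q_u(w)=1+u_1w+\dots+u_nw^n .
\]
We call $q_u$ \emph{stable} if it has no zero in $|w|\le1$. Hardness of stability in affine families is known~\cite{Lofberg,BS}. We need explicit margins in discrete time, and obtain them by a direct argument based on the classical Schur--Cohn inequality.

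\begin{lemma}[An affine family with margins]\label{lem:family}
From a \textsc{Partition} instance one can compute, in polynomial time, an integer $n\ge2$, a rational $\delta\in(0,1)$, a rational matrix $Z\in\R^{\ell\times n}$ of rank $\ell$ with first row $[1\ 0\ \cdots\ 0]$, and a rational $h\in\R^\ell$ with $h_1=0$, such that:
\begin{enumerate}
\item if the instance is solvable, there is $u$ with $Zu=h$ and $\|u\|\le2$ for which $q_u$ is stable and $|q_u|\ge\delta/4$ on the unit circle;
\item if $Zu=h$, $\|v-u\|\le\delta$ and $q_v$ is stable for some $u,v\in\R^n$, the instance is solvable.
\end{enumerate}
\end{lemma}
\begin{proof}
Set $s_0=0$, $s_i=N+i$ for $1\le i\le N$, and
\begin{gather*}
b=4N+1,\qquad g=2N(b+1),\qquad n=3g+1,\\
\theta=\frac1{2N},\qquad \delta=\Big(2^{2n+8}N^2\sum_ic_i\Big)^{-1}.
\end{gather*}
Let $\mathcal X$ be the affine space of real matrices $X=(X_{ij})_{0\le i,j\le N}$ with
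\[
X_{00}=1,\qquad X_{ii}=\theta^2,\quad X_{i0}=X_{0i}\quad(i\ge1),\qquad \sum_{i\ge1}c_iX_{0i}=0 .
\]
For $X\in\mathcal X$, define
\begin{gather*}
f_X(w)=\sum_{i,j}X_{ij}w^{bs_i+s_j},\qquad \tilde f_X(w)=\sum_{i,j}X_{ij}w^{bs_i+2N-s_j},\\
p_X=f_X+(1-\delta)w^{2g+1}\tilde f_X .
\end{gather*}
In each of the two sums the exponents are distinct and lie in $[0,g]$. Thus $\|f_X\|=\|\tilde f_X\|$ is the Frobenius norm of $X$. The polynomial $p_X$ has degree at most $n$, constant term $1$, and no linear term. Hence $\{u:q_u=p_X\text{ for some }X\in\mathcal X\}$ is a nonempty rational affine space on which $u_1=0$. Gaussian elimination writes it as $\{u:Zu=h\}$, with $Z$ and $h$ as stated.

\emph{Claim (1).} Given a solution $x$, put $\xi=(1,\theta x_1,\dots,\theta x_N)^\top$, $X=\xi\xi^\top\in\mathcal X$, and $\phi(w)=\sum_{i=0}^N\xi_iw^{s_i}$. Then $|\phi|\ge1/2$ on the closed unit disc, and
\[
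f_X(w)=\phi(w^b)\phi(w),\qquad \tilde f_X(w)=\phi(w^b)w^{2N}\phi(1/w).
\]
So $|f_X|\ge1/4$ on the disc and $|\tilde f_X|=|f_X|$ on the circle. By Rouch\'e's theorem $p_X$ is stable, and on the circle $|p_X|\ge\delta|f_X|\ge\delta/4$. Also, $\|p_X\|\le\sqrt2(1+N\theta^2)<2$.

\emph{Claim (2).} Write $q=q_v$ and $q_u=p_X$, and let $q^\#(w)=w^nq(1/w)$. The function $q^\#/q$ is analytic on the closed disc and has modulus one on the circle. Let $[\,\cdot\,]$ denote truncation of a power series to degree $2g$. For every polynomial $\psi$, we have $[q^\#\psi]=[(q^\#/q)[q\psi]]$. Parseval's identity then gives the Schur--Cohn inequality
\begin{equation}\label{eq:sc}
\|[q^\#\psi]\|\le\|[q\psi]\| .
\end{equation}
Fix $i\ge1$, and take $\psi=1\pm w^{k}$ with $k=(b+1)s_i\le g$. Then $[p_X\psi]=f_X\psi$ and $[p_X^\#\psi]=(1-\delta)w^g\tilde f_X(1/w)\psi$. The latter has norm $(1-\delta)\|\tilde f_X\psi\|$, since $\tilde f_X$ is real. As $\|q-p_X\|\le\delta$, inequality~\eqref{eq:sc} yields
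\[
(1-\delta)\|\tilde f_X\psi\|\le\|f_X\psi\|+4\delta .
\]
Stability implies $|q|\le2^n$ on the circle, so $\|f_X\|\le\|p_X\|\le2^{n+1}$. Both norms in the last display are thus at most $2^{n+2}$, and it follows that
\begin{equation}\label{eq:diff}
\|\tilde f_X\psi\|^2-\|f_X\psi\|^2\le2^{2n+6}\delta .
\end{equation}

For a real polynomial $f=\sum_jf_jw^j$, we have $\|f\psi\|^2=2\|f\|^2\pm2\sum_jf_jf_{j+k}$. An equation $b\alpha+\alpha'=k$ in integers $|\alpha|,|\alpha'|\le2N$ forces $\alpha=\alpha'=s_i$, because $b>4N$. Moreover, $s_j-s_{j'}=s_i$ holds only for $(j,j')=(i,0)$. The correlation at lag $k$ is therefore $X_{ii}X_{00}=\theta^2$ for $f_X$, and $X_{i0}X_{0i}=X_{0i}^2$ for $\tilde f_X$. Using both signs in~\eqref{eq:diff} gives $|X_{0i}^2-\theta^2|\le2^{2n+5}\delta$.

Choose $x_i\in\{-1,1\}$ with $x_iX_{0i}\ge0$. Then
\[
|x_i-X_{0i}/\theta|\le|1-X_{0i}^2/\theta^2|\le2^{2n+7}N^2\delta=\frac1{2\sum_jc_j}.
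\]
Since $\sum_ic_iX_{0i}=0$, the integer $\sum_ic_ix_i$ has modulus at most $1/2$. It is therefore zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
\emph{Construction.} Take $n,\delta,Z,h$ from Lemma~\ref{lem:family}. Compute an integer $\mu\ge\max\{n,1/\delta,\|Z\|,\|Z^\dagger\|\}$ of polynomial bit length, and set
\begin{gather*}
\gamma=2^{n^t},\qquad \kappa_0=9\mu^3,\qquad \kappa=\gamma\kappa_0,\\
\nu=3\mu^2(3\kappa)^n,\qquad \eta=\delta\nu^{-n-1},\qquad \varepsilon=\eta^2 .
\end{gather*}
All these numbers have polynomial bit length.

The plant has $n_x=n$ states and $\ell+1$ outputs. We index the outputs by $0,\dots,\ell$, with unit vectors $e_0,\dots,e_\ell$. Let $A_0$ be the $n\times n$ matrix with ones on the superdiagonal and zeros elsewhere, and let $\Lambda=\diag(1,\eta,\dots,\eta)\in\R^{\ell\times\ell}$. Define
\begin{gather*}
\bar C=\begin{bmatrix}0\\ \Lambda Z\end{bmatrix},\qquad
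H=-\begin{bmatrix}0\\ \Lambda h\end{bmatrix}e_1^\top,\qquad
\Delta=\diag(\varepsilon,1,\varepsilon,\dots,\varepsilon),\\
P=e_1e_0^\top+\sum_{j=2}^\ell e_je_j^\top,\qquad R=P+(I+H)\Delta .
\end{gather*}
Both $\bar C$ and $P$ have range $\mathcal C=\operatorname{span}\{e_1,\dots,e_\ell\}$. The matrix $R$ is lower triangular with diagonal $(\varepsilon,1,1+\varepsilon,\dots,1+\varepsilon)$, so it is invertible. The problem data are $B=0$, $D_a=I$, and
\begin{gather*}
B_\omega=-\bar C^\dagger P\Delta^{-1},\qquad A=A_0+B_\omega\bar C,\qquad C=\Delta^{-1}\bar C,\\
D_\omega=\Delta^{-1},\qquad W=\frac{R^\top R}{2\kappa_0^2}.
\end{gather*}
They are rational and computable in polynomial time. Since $A-B_\omega\Delta C=A_0$ is nilpotent, $(A,C)$ is detectable and $(A,B_\omega)$ is stabilizable.

Every gain can be written as $L=(B_\omega+E)\Delta$. Then $F:=A-LC=A_0-E\bar C$ and $B_\omega-LD_\omega=-E$. In the delay variable $w$, the transfer matrix from $\omega$ to $\Delta r$ and its inverse are
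\begin{equation}\label{eq:Tw}
T(w)=I-w\bar C(I-wF)^{-1}E=\sum_{j\ge0}T_jw^j,\qquad T(w)^{-1}=I+\sum_{j=1}^n\bar CA_0^{j-1}Ew^j .
\end{equation}
Using $\bar CB_\omega\Delta=-P$, we find for $L\in\Ls$ that
\begin{equation}\label{eq:Psi1}
\begin{gathered}
\Psi(1,L)=\tfrac12\Theta^\top\bar\Sigma^{-1}\Theta,\qquad \bar\Sigma=\sum_{j\ge0}T_jT_j^\top,\\
\Theta=\Delta(I-CL)=P+(I+T_1)\Delta .
\end{gathered}
\end{equation}
Finally, $e_1^\top\bar CA_0^{j-1}u=u_j$ for $u\in\R^n$ and $1\le j\le n$. The determinant lemma therefore gives
\begin{equation}\label{eq:char}
\det\big(I-w(A_0-ue_1^\top\bar C)\big)=q_u(w).
\end{equation}

\emph{A solution gives $J_1^*\ge1$.} Take $u$ from Lemma~\ref{lem:family}(1), and set $E=ue_1^\top$. By~\eqref{eq:char}, $L\in\Ls$. Also $T_1=H$, so $\Theta=R$. Since $(I-wF)^{-1}u=(I-wA_0)^{-1}u/q_u(w)$, on the unit circle we have
\[
\|T(w)\|\le1+8\mu n/\delta\le\kappa_0 .
\]
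Hence $\bar\Sigma\preceq\kappa_0^2I$, and~\eqref{eq:Psi1} gives $\Psi(1,L)\succeq W$.

\emph{A gain with $J_1(L)\ge\gamma^{-2}$ gives a solution.} For such $L\in\Ls$, \eqref{eq:Psi1} implies $\Theta^\top\bar\Sigma^{-1}\Theta\succeq\kappa^{-2}R^\top R$. So $\Theta$ is invertible, and $G=R\Theta^{-1}$ satisfies $G\bar\Sigma G^\top\preceq\kappa^2I$. In particular, $\|GT_j\|\le\kappa$ for all $j\ge0$, where $T_0=I$. The identity $G\Theta=R$ reads
\begin{equation}\label{eq:key}
(G-I)P=(I+H-G-GT_1)\Delta .
\end{equation}
On the subspace $e_1^\perp$, the matrix $H$ vanishes, $\Delta$ acts as $\varepsilon I$, and $P$ is an isometry onto $\mathcal C$. Therefore
\begin{equation}\label{eq:near}
\|(G-I)y\|\le3\varepsilon\kappa\|y\|\le\tfrac12\|y\|\qquad\text{for all }y\in\mathcal C .
\end{equation}
For $j\ge1$ the range of $T_j$ lies in $\mathcal C$, so $\|T_j\|\le2\|GT_j\|\le2\kappa$.

We first show that the column $u'=Ee_1$ nearly satisfies the affine constraint. Applying~\eqref{eq:key} to $e_1$ gives $(H-T_1)e_1=(G-I)(I+T_1)e_1$. The vector $(I+T_1)e_1$ lies in $\mathcal C$ and has norm at most $3\kappa$. By~\eqref{eq:near},
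\[
\|\Lambda(Zu'-h)\|=\|(H-T_1)e_1\|\le9\varepsilon\kappa^2 .
\]
Since $\varepsilon=\eta^2$, the vector $u=u'-Z^\dagger(Zu'-h)$ satisfies
\begin{equation}\label{eq:u}
Zu=h,\qquad \|u-u'\|\le9\mu\eta\kappa^2\le\eta\nu .
\end{equation}

Next we show that the other columns of $E$ have little effect on the characteristic polynomial. The coefficients $S_j$ of $T^{-1}$ obey $S_0=I$ and $S_j=-\sum_{i=1}^jT_iS_{j-i}$. By induction, $\sum_{i\le j}\|S_i\|\le(1+2\kappa)^j$. By~\eqref{eq:Tw}, $e_1^\top S_j$ is the $j$-th row of $E$ for $1\le j\le n$. Thus $\|E\|\le n(3\kappa)^n$, and $\mu\|E\|\le\nu/3$.

Put $F'=A_0-u'e_1^\top\bar C$. Then $\|F-F'\|\le\eta\mu\|E\|\le\eta\nu$. For $|w|=1$, both $I-wF$ and $I-wF'$ have norm at most $2+\nu/3\le\nu$. Exchanging one column at a time and using Hadamard's inequality, we get
\[
|\det(I-wF)-\det(I-wF')|\le n\eta\nu^n\qquad(|w|=1).
\]
Write $\det(I-wF)=q_v(w)$. This polynomial is stable because $L\in\Ls$. By~\eqref{eq:char} and Parseval's identity, $\|v-u'\|\le n\eta\nu^n$. Together with~\eqref{eq:u}, this gives $\|v-u\|\le(n+1)\eta\nu^n\le\delta$. By Lemma~\ref{lem:family}(2), the \textsc{Partition} instance is solvable.

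\emph{Conclusion.} Solvable instances give $J_1^*\ge1$, and unsolvable ones give $J_1^*\le\gamma^{-2}=4^{-n_x^t}$. Suppose that an algorithm returns a rational $L\in\Ls$ with $J_1(L)\ge J_1^*/\gamma$. Then the instance is solvable exactly when $\Psi(1,L)\succeq W/\gamma$. This can be checked in polynomial time by solving a rational Lyapunov equation and testing a rational matrix for positive semidefiniteness.
\end{proof}

\end{document}
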